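# On first order optimality conditions for vector optimization with nonconvex and nondifferentiable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graña Drummond, Iusem and Svaiter proved a multiplier rule for weak Pareto minimizers under differentiable, cone-convex constraints satisfying Slater's condition. They conjectured that convexity and differentiability can be traded for another constraint qualification. We prove two such extensions, in finite dimension, for arbitrary closed and convex constraint cones and for data with cone-convex semiderivatives at the solution. The first qualification asks for a suitable continuous field of dual vectors on the infeasible set. It follows from quasinormality when the constraints are just continuous near the solution, and for $C^1$ constraints it is strictly weaker than metric subregularity. The second one combines the usual closedness condition with a rank condition modulo a minimal face, whose upper bound $r$ is imposed only almost everywhere. It applies to continuous constraints which are pointwise Lipschitz or of class $W^{1,r+1}$. For $r\ge1$ this exponent cannot be lowered.

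**Key words:** Cone constraints, vector optimization, constraint qualifications, quasinormality, constant rank, topological degree.

## 1. Introduction

This paper deals with the existence of multipliers for vector optimization problems with cone constraints. Let $U,V_0,\dots,V_p$ be finite dimensional Euclidean spaces and $K_i\subset V_i$ closed and convex cones, with $\operatorname{int}(K_0)\ne\emptyset$ and $K_0\ne V_0$. In $V_i$, we write $v\preceq w$ when $w-v\in K_i$ and $v\prec w$ when $w-v\in\operatorname{int}(K_i)$. For $f:U\to V_0$ and $g_i:U\to V_i$, problem (P) is

$$\min f(x)\qquad\text{s.t.}\quad g_i(x)\preceq0\quad(1\le i\le p).$$

A feasible point $\bar x$ is a *local solution* if no feasible $x$ near $\bar x$ satisfies $f(x)\prec f(\bar x)$. The choice $K_i=\{0\}$ gives equality constraints.

Theorem 2 of Graña Drummond, Iusem and Svaiter [14] provides multipliers for (P) when the cones are pointed and have interior, the data are differentiable, the $g_i$'s are $K_i$-convex and Slater's condition holds. Its authors conjecture that another qualification would make convexity and differentiability of the $g_i$'s unnecessary.

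One possible route is to postulate a relation between the tangent cone of the feasible set and its linearization. For real-valued constraints this is done in [21], and the weakest conditions of this kind for smooth multiobjective problems are found in [15], [23]. We do not claim that our qualifications are weaker than those. Our concern is with conditions which do not presuppose knowledge of the tangent cone. The closest results belong to three groups.

First, Halkin [16] (see also [7]) used Brouwer's theorem to handle constraints which are continuous near $\bar x$ and differentiable only at $\bar x$. His rule is of Fritz John type, and gives no information when abnormal multipliers exist.

Second, abnormal multipliers are allowed by quasinormality [17], [6], and by the more general metric subregularity (e.g. [18]). Quasinormality is treated there for $C^1$ data. The Lipschitz version in [24] yields a rule with limiting subdifferentials in place of the derivatives.

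Third, there are the constant rank conditions, which start with Janin [19] and were relaxed in [4], [2]. For cone constraints, the most general one known to us is that of Andreani, Haeser, Mito and Ramírez [3]. It needs continuously differentiable constraints and a smoothly reducible cone.

We extend these results as follows. Throughout, $f$ and the $g_i$'s are assumed to have cone-convex semiderivatives at $\bar x$, which is automatic if they are differentiable at that single point.

- Theorem 2 gives multipliers under a condition (Q), which contains the hypotheses of [14, Theorem 2]. It holds for continuous quasinormal constraints, and so in the normal case of Halkin's rule. For $C^1$ constraints it is strictly weaker than metric subregularity.
- Theorem 4 gives multipliers under a rank condition (R) and a closedness assumption, as in [3], but with no smoothness of the constraints or of the cones. Continuous constraints are allowed if they are pointwise Lipschitz, or belong to $W^{1,1}$ with $\int_{\|dg\|>\lambda}\|dg\|=o(\lambda^{-r})$, where $r$ is the rank. By Proposition 3, "$o$" cannot be replaced by "$O$" for any $r\geq1$.

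Either theorem confirms the conjecture of [14] for this class of data.

Section 2 collects the preliminary material. Sections 3 and 4 treat (Q) and (R) respectively. Section 5 contains examples, and section 6 some closing comments.

We put $V=V_1\times\dots\times V_p$, $K=K_1\times\dots\times K_p$, $g=(g_1,\dots,g_p)$ and $F=g^{-1}(-K)$. The positive dual of $K$ is $K^*$, the convex subdifferential is $\partial$, and $|E|$ is the Lebesgue measure of $E$.

## 2. Preliminary results

We say that $g$ is *semidifferentiable* at $\bar x$ if $g(\bar x+y)=g(\bar x)+g'(y)+o(\|y\|)$, with $g'$ continuous and positively homogeneous. From now on $\bar x\in F$ is fixed and we assume:

**(A)** $f$ and $g$ are semidifferentiable at $\bar x$, $f'$ is $K_0$-convex and $g'$ is $K$-convex.

The last requirement means that $g'(y_1+y_2)\preceq g'(y_1)+g'(y_2)$, so that $\langle z,g'\rangle$ is sublinear for each $z\in K^*$. Define

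$$M=\{z\in K^*:\langle z,g(\bar x)\rangle=0\},\qquad L=\{y\in U:-g'(y)\in M^*\}.$$

Then $M^*$ is the tangent cone to $K$ at $-g(\bar x)$, and $L$ is a closed and convex cone. An *abnormal multiplier* is a nonzero $z\in M$ such that $\langle z,g'\rangle\ge0$ on $U$.

The first order optimality conditions at the feasible point $\bar x$ are

$$f'(y)+\Big(\sum_{i=1}^p\langle z_i,g_i'(y)\rangle\Big)z_0\notin-\operatorname{int}(K_0)\qquad\forall\,y\in U,\tag{1}$$

$$z_0\in K_0\cap K_0^*,\qquad z_i\in K_i^*,\quad\langle z_i,g_i(\bar x)\rangle=0\quad(1\le i\le p).\tag{2}$$

For data which are differentiable at $\bar x$, these are exactly conditions (8)–(11) of [14].

The set $\operatorname{int}(K_0)\cap K_0^*$ is nonempty. Otherwise, separation would give $w\ne0$ with $\langle w,\cdot\rangle\geq 0$ on $K_0$ and $\langle w,\cdot\rangle\le0$ on $K_0^*$, whence $\langle w,w\rangle\le0$. We fix any $e$ in this set and use the scalarization of [13]:

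$$\sigma(v)=\max\{\langle w,v\rangle:w\in K_0^*,\ \langle w,e\rangle=1\},\qquad\varphi=\sigma\circ f'.$$

**Proposition 1.** *i) $\varphi$ is sublinear, $\sigma(f(\bar x+y)-f(\bar x))=\varphi(y)+o(\|y\|)$, and $\sigma(v)<0$ if and only if $v\prec0$.*

*ii) If $z=(z_1,\dots,z_p)\in M$ and $\varphi+\langle z,g'\rangle\ge0$ on $U$, then (1)–(2) hold with $z_0=e$.*

*Proof.* i) The maximum is taken over a compact base of $K_0^*$. Hence $\sigma$ is Lipschitz, it is negative precisely on $-\operatorname{int}(K_0)$, and $\varphi$ is a maximum of sublinear functions.

ii) Since $\sigma(v+te)=\sigma(v)+t$, the value of $\sigma$ at the vector in (1) is nonnegative. The numbers $\langle z_i,g_i(\bar x)\rangle$ are nonpositive and add up to zero, which gives (2). □

Let $\bar v=-g(\bar x)$. A *reduction* of $K$ at $\bar v$ consists of a closed and convex cone $C$ in a Euclidean space $W$ and a Lipschitz map $\Xi$ from a neighborhood of $\bar v$ to $W$, differentiable at $\bar v$, such that

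$$\Xi(\bar v)=0,\qquad\Xi(v)\in C\iff v\in K,\qquad d\Xi(\bar v)^{-1}(C)=M^*.$$

The smooth reductions of [8, Definition 3.135], which are assumed to exist in [3], have these properties. With our definition, existence is no restriction.

**Proposition 2.** *Every closed and convex cone $K$ has a reduction at each of its points $\bar v$.*

*Proof.* Let $S=\operatorname{span}K$ and $C=M^*$, where $M=K^*\cap\bar v^\perp$. If $\bar v\in\operatorname{ri}K$, take $\Xi(v)=v-\bar v$. Otherwise fix $\bar e\in\operatorname{ri}K$. The sets $Z=\{z\in K^*\cap S:\langle z,\bar e\rangle=1\}$ and $Z\cap M$ are nonempty and compact. Put

$$\tau(v)=\max_{z\in Z}\langle -z,v\rangle,\qquad\tau_0(v)=\max_{z\in Z\cap M}\langle -z,v\rangle.$$

Then $K=\{v\in S:\tau(v)\le0\}$ and $C=\{v\in S:\tau_0(v)\le0\}$. Moreover, $\tau(\bar v)=0$ and $\tau_0$ is the directional derivative of the convex function $\tau$ at $\bar v$. Therefore the Lipschitz map

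$$\Xi(v)=v-\bar v-[\tau(v)-\tau_0(v-\bar v)]\,\bar e$$

has derivative $I$ at $\bar v$. Finally, $\tau_0(\Xi(v))=\tau(v)$, and $\Xi(v)\in S$ if and only if $v\in S$. □

Next we describe the regularity needed in section 4.

**Definition 1.** Let $O$ be a bounded open subset of a Euclidean space and $r\ge0$ an integer. A continuous map $h:O\to W$ is *$r$-admissible* if one of the following holds:

a) $\limsup_{x'\to x}\|h(x')-h(x)\|/\|x'-x\|<\infty$ for every $x\in O$;

b) $h\in W^{1,1}(O)$ and

$$\liminf_{\lambda\to\infty}\ \lambda^r\int_{\{\|dh\|>\lambda\}}\|dh\|=0.\tag{3}$$

In case (a), $dh$ exists almost everywhere by Stepanov's theorem [12, 3.1.9]. In case (b) it is the weak derivative. Every continuous map in $W^{1,r+1}(O)$ satisfies (b). If $h$ is $r$-admissible and $\Theta$ is Lipschitz, then $\Theta\circ h$ is $r$-admissible and

$$\|d(\Theta\circ h)(x)y\|\le\operatorname{Lip}(\Theta)\,\|dh(x)y\|\quad\text{for almost all $x$ and all $y$},\tag{4}$$

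as one sees by comparing difference quotients along a countable dense set of directions.

We use the Brouwer degree [9] and the following standard facts (see [10], [12]). A Lipschitz map $\psi:\mathbb R^k\to\mathbb R^k$ satisfies the area inequality $|\psi(E)|\le\int_E|\det d\psi|$. If $\psi\in W^{1,1}(\mathbb R^k)$ is continuous and $\mathcal M$ is the maximal function of $\|d\psi\|$, then

$$\|\psi(\xi)-\psi(\xi')\|\le c\|\xi-\xi'\|(\mathcal M(\xi)+\mathcal M(\xi')),\qquad|\{\mathcal M>2\lambda\}|\le\frac c\lambda\int_{\{\|d\psi\|>\lambda\}}\|d\psi\|.\tag{5}$$

Here and in the next proof, $c$ denotes constants depending only on $k$. Statements like the following lemma are familiar in geometric function theory (compare [20] and [11, section 8]). Our proof uses the Lipschitz truncation of [1].

**Lemma 1.** *Let $O\subset\mathbb R^k$ and let $\Psi:O\to\mathbb R^k$ be $(k-1)$-admissible, with $\det d\Psi=0$ almost everywhere. If $Q$ is open, $\overline Q\subset O$ and $b\notin\Psi(\partial Q)$, then $\deg(\Psi,Q,b)=0$.*

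*Proof.* Suppose that the degree is nonzero, and let $2\delta=\operatorname{dist}(b,\Psi(\partial Q))$. Then the image of $Q$ under any continuous map at uniform distance less than $\delta$ from $\Psi$ on $\overline Q$ contains the open ball $B(b,\delta)$. We get a contradiction by finding such maps with images of arbitrarily small measure.

In case (a), $Q$ is the union of the relatively closed sets

$$Q_j=\{\xi\in Q:\|\Psi(\xi')-\Psi(\xi)\|\le j\|\xi'-\xi\|\ \ \forall\xi'\in Q\}.$$

The restriction of $\Psi$ to $Q_j$ has a Lipschitz extension, whose derivative equals $d\Psi$ almost everywhere on $Q_j$. The area inequality gives $|\Psi(Q_j)|=0$, and so $|\Psi(Q)|=0$.

In case (b), take a smooth $\chi:\mathbb R^k\to[0,1]$ with compact support in $O$ and equal to $1$ near $\overline Q$. Let $\psi=\chi\Psi$ and $E_\lambda=\{\mathcal M>4\lambda\}$. Since $\|d\psi\|-\|d\Psi\|$ is bounded above on $O$, (5) gives, for large $\lambda$,

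$$\lambda^k|E_\lambda|\le c\lambda^{k-1}\int_{\{\|d\Psi\|>\lambda\}}\|d\Psi\|.$$

Let $\lambda\to\infty$ along a sequence for which the right hand side tends to $0$. By (5), there is a $c\lambda$-Lipschitz map $\psi_\lambda$ on $\mathbb R^k$ which agrees with $\psi$ off $E_\lambda$. Every point is within distance $\rho_\lambda=c|E_\lambda|^{1/k}$ of the complement of $E_\lambda$, and $\lambda\rho_\lambda\to0$. As $\psi$ is uniformly continuous, $\psi_\lambda\to\psi$ uniformly. Finally, $d\psi_\lambda=d\Psi$ almost everywhere on $Q\setminus E_\lambda$, so that $|\psi_\lambda(Q)|\le(c\lambda)^k|E_\lambda|\to0$. □

## 3. First order optimality conditions through dual fields

For $z\in K^*$ and $y\in U$, let

$$m(z,y)=\operatorname{dist}\big(0,\partial\langle z,g'\rangle(y)\big).$$

If $g$ is differentiable at $\bar x$, then $m(z,y)=\|dg(\bar x)^*z\|$.

**Definition 2.** A *dual field* on a set $S\subset U\setminus\{\bar x\}$ is a continuous map $\zeta:S\to K^*$ with $\|\zeta\|\equiv1$ and

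$$\liminf_{S\ni x\to\bar x}\frac{\langle\zeta(x),g(x)\rangle}{\|x-\bar x\|}\ge0.$$

Its *modulus* is $m(\zeta)=\liminf_{S\ni x\to\bar x}m(\zeta(x),x-\bar x)$. Both limits are $+\infty$ if $\bar x\notin\overline S$.

No derivative of $g$ away from $\bar x$ appears in this definition. Let $\Lambda$ be the Lipschitz constant of $\varphi$, and let $D=\{x\in U:f(x)\prec f(\bar x)\}$.

**Theorem 1.** *Assume (A).*

*i) Suppose that, for some neighborhood $N$ of $\bar x$, there is a dual field $\zeta$ on $D\cap N$ with $m(\zeta)>0$. Then (1)–(2) hold with $z_0=e$ and $\|(z_1,\dots,z_p)\|\le\Lambda/m(\zeta)$.*

*ii) Suppose that $g$ is differentiable at $\bar x$ and $f'(\hat y)\prec0$ for some $\hat y$. Then the existence of such a field is also necessary for the solvability of (1)–(2).*

*Proof.* i) We may assume that $\bar x=0$. Take closed balls $B_k\subset N$ with center $0$ and radii $t_k\downarrow0$. There are positive numbers $\eta_k\to0$ such that, for $x\in B_k$,

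$$|\sigma(f(x)-f(0))-\varphi(x)|<\eta_kt_k,\qquad\|g(x)-g(0)-g'(x)\|\le\eta_kt_k,\tag{6}$$

$$\langle\zeta(x),g(x)\rangle\ge-\eta_kt_k\quad\text{if }x\in D.\tag{7}$$

By (6), the closed set $D_k=\{x\in B_k:\varphi(x)\le-\eta_kt_k\}$ is contained in $D$. Choose a continuous $\alpha_k:B_k\to[0,1]$ which equals $1$ where $\varphi\ge-\eta_kt_k$ and $0$ where $\varphi\le-2\eta_kt_k$. Define $\zeta_k=(1-\alpha_k)\zeta$ on $D_k$ and $\zeta_k=0$ on the rest of $B_k$. Then $\zeta_k:B_k\to K^*$ is continuous.

The function $(x,y)\mapsto\alpha_k(x)\varphi(y)+\langle\zeta_k(x),g'(y)\rangle$ is continuous, and convex in $y$. Hence the mapping which assigns to $x\in B_k$ the set of its minimizers over $y\in B_k$ has closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $x^k$.

Write $\lambda_k=\alpha_k(x^k)$, $z^k=\zeta_k(x^k)$ and $\psi_k=\lambda_k\varphi+\langle z^k,g'\rangle$. Then $\lambda_k+\|z^k\|=1$ and

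$$\psi_k(x^k)=\min_{B_k}\psi_k=-\mu_kt_k\quad\text{for some }\mu_k\ge0.$$

The choice of $\alpha_k$ gives $\lambda_k\varphi(x^k)\ge-2\eta_kt_k$. By (6) and (7), $\langle z^k,g'(x^k)\rangle\ge-\langle z^k,g(0)\rangle-2\eta_kt_k$. Adding these inequalities, we get

$$\mu_kt_k+\langle z^k,-g(0)\rangle\le4\eta_kt_k.$$

Both terms on the left are nonnegative, so that $\mu_k\to0$ and $\langle z^k,g(0)\rangle\to0$. By homogeneity,

$$\psi_k(y)+\mu_k\|y\|\ge0\qquad\forall\,y\in U.\tag{8}$$

Equality holds at $x^k$, because $\|x^k\|\le t_k$. Thus $x^k$ is an unconstrained minimizer of the left hand side of (8), and the sum rule for subdifferentials yields

$$m(z^k,x^k)\le\lambda_k\Lambda+\mu_k.\tag{9}$$

Passing to a subsequence, $(\lambda_k,z^k)\to(\lambda,z)$, where $z\in M$ and $\lambda+\|z\|=1$. By (8), $\lambda\varphi+\langle z,g'\rangle\ge0$.

Take $0<\gamma<m(\zeta)$. If $z^k\ne0$, then $x^k\in D$ and $m(z^k,x^k)=\|z^k\|\,m(\zeta(x^k),x^k)$. Hence $m(z^k,x^k)\ge\gamma\|z^k\|$ for all large $k$, and (9) gives $\gamma\|z\|\le\lambda\Lambda$. It follows that $\lambda>0$ and $\|z/\lambda\|\le\Lambda/m(\zeta)$. Proposition 1(ii), applied to $z/\lambda$, completes the argument.

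ii) Let $A=dg(\bar x)$, and let $z_0$ and $z=(z_1,\dots,z_p)$ satisfy (1)–(2). Since $z_0\in K_0$, (1) shows that $\varphi(y)<0$ implies $\langle z,Ay\rangle>0$. In particular $A^*z\ne0$. Applying this to $y+t\hat y$ with $t\downarrow0$, we see that $\varphi(y)\le0$ implies $\langle z,Ay\rangle\ge0$.

If $D\ni x^k\to\bar x$ and $(x^k-\bar x)/\|x^k-\bar x\|\to y$, then $\varphi(y)\le0$, and so $\langle z,g(x^k)\rangle/\|x^k-\bar x\|\to\langle z,Ay\rangle\ge0$. Therefore the constant $z/\|z\|$ is a dual field on $D$ with positive modulus. □

A local solution has no feasible points of $D$ near it. This suggests a qualification which does not involve $f$:

**(Q)** For some neighborhood $N$ of $\bar x$, there is a dual field on $N\setminus F$ with positive modulus.

When $g$ is continuous there is a natural candidate. Let $\Pi$ be the projection onto $K^*$. Since $\Pi(v)=0$ exactly when $v\in-K$, and $\langle\Pi(v),v\rangle=\|\Pi(v)\|^2$, the formula

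$$\zeta_0(x)=\Pi(g(x))/\|\Pi(g(x))\|$$

defines a dual field on the infeasible set. This normalized violation is the vector used in the penalty proofs of [17], [6].

We call $g$ *quasinormal* at $\bar x$ if no cluster point of $\zeta_0(x)$, as $x\to\bar x$, is an abnormal multiplier. For real-valued equalities and inequalities, the classical definition excludes every abnormal $z$ for which there are $x^k\to\bar x$ with $z_jg_j(x^k)>0$ whenever $z_j\ne0$. It implies ours, because each cluster point of $\zeta_0$ has this sign property.

**Theorem 2.** *Assume (A). If $\bar x$ is a local solution of (P) and (Q) holds, then (1)–(2) hold with $z_0=e$ and suitable $z_1,\dots,z_p$. Condition (Q) is satisfied in each of the following cases:*

*i) $g$ is continuous near $\bar x$ and quasinormal at $\bar x$.*

*ii) $g$ is $K$-convex and continuous near $\bar x$, and $g(\hat x)\prec0$ for some $\hat x$.*

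*iii) $g$ is of class $C^1$ near $\bar x$ and metrically subregular, i.e., there is $\kappa>0$ such that $\operatorname{dist}(x,F)\le\kappa\operatorname{dist}(g(x),-K)$ for all $x$ near $\bar x$.*

*Proof.* The first statement follows from Theorem 1(i).

i) Suppose that $m(\zeta_0)=0$. Then there are infeasible $x^k\to\bar x$ and $a^k\in\partial\langle\zeta_0(x^k),g'\rangle(x^k-\bar x)$ such that $a^k\to0$ and $\zeta_0(x^k)$ tends to a unit vector $z\in K^*$. By sublinearity, $\langle a^k,\cdot\rangle\le\langle\zeta_0(x^k),g'\rangle$, whence $\langle z,g'\rangle\ge0$. Also $\langle z,g(\bar x)\rangle=\lim\langle\zeta_0(x^k),g(x^k)\rangle\ge0$, so that $z\in M$. Thus $z$ is abnormal, a contradiction.

ii) For $0\ne z\in M$, convexity gives $\langle z,g'(\hat x-\bar x)\rangle\le\langle z,g(\hat x)\rangle<0$. There are no abnormal multipliers, and (i) applies.

iii) Let $A=dg(\bar x)$. Choose $\delta>0$ such that the hypotheses hold on $B(\bar x,2\delta)$ and $\|dg-A\|\le1/(8\kappa)$ there. Let $N=B(\bar x,\delta)$. For $x\in N\setminus F$ put $\rho(x)=\operatorname{dist}(x,F)>0$ and

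$$Z(x)=\{z\in K^*:\|z\|\le\kappa,\ \langle z,g(x)\rangle>\rho(x)/2\}.$$

We claim that this convex set is nonempty. Let $q\in B(\bar x,2\delta)$ be a point of $F$ nearest to $x$, and $\nu=(x-q)/\rho(x)$. For $y\in U$ and small $t>0$,

$$\rho(x)-\|x-q-ty\|\le\operatorname{dist}(q+ty,F)\le\kappa\operatorname{dist}(g(q+ty),-K).$$

Now $\operatorname{dist}(\cdot,-K)$ is the support function of $\{z\in K^*:\|z\|\le1\}$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$\langle\nu,y\rangle\le\max\{\langle z,dg(q)y\rangle:z\in K^*,\ \|z\|\le\kappa,\ \langle z,g(q)\rangle=0\}.$$

By separation, $\nu=dg(q)^*z$ for one of these $z$. The mean value inequality gives $\langle z,g(x)\rangle=\langle z,g(x)-g(q)\rangle\ge\frac34\rho(x)$, which proves the claim.

On the other hand, every $z\in Z(x)$ satisfies

$$\tfrac12\rho(x)<\langle z,g(x)-g(q)\rangle\le\big(\|A^*z\|+\tfrac18\big)\rho(x),$$

so that $\|A^*z\|>3/8$. The sets $\{x\in N\setminus F:z\in Z(x)\}$, indexed by $z$, form an open cover of $N\setminus F$. A subordinate partition of unity yields a continuous selection $z(x)\in Z(x)$. Then $z(x)/\|z(x)\|$ is a dual field with modulus at least $3/(8\kappa)$. □

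Case (ii) contains Theorem 2 of [14]. Case (i) includes Robinson's condition for continuous constraints which are differentiable only at $\bar x$, since that condition amounts to the absence of abnormal multipliers. The existence of multipliers in case (iii) is well known. We include this case to show that (Q) covers it, and Example 1 shows that the inclusion is strict.

## 4. First order optimality conditions under a rank bound

Smooth constant rank arguments express the redundant constraints as functions of the others. Such a representation may fail even for Lipschitz maps (Example 3). The next theorem replaces it.

**Theorem 3.** *Let $O\subset U$ be an open ball centered at $\bar x$, and let $h:O\to W$ satisfy $h(\bar x)=0$. Assume that, for some integer $r\ge0$,*

*i) $h$ is $r$-admissible;*

*ii) $\operatorname{rank}dh(x)\le r$ for almost all $x\in O$;*

*iii) there is a Lipschitz map $\omega:W\to\mathbb R^r$, with $\omega(0)=0$, such that $u=\omega\circ h$ is differentiable at $\bar x$ and $du(\bar x)$ is onto.*

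*Then $\operatorname{dist}(\bar x+td,h^{-1}(0))=o(t)$ as $t\downarrow0$, for every $d\in\ker du(\bar x)$.*

If $h$ is differentiable at $\bar x$ and $dh(\bar x)$ has rank $r$, then (iii) holds with a linear $\omega$.

*Proof.* Assume that $\bar x=0$ and $d\ne0$. Let $B$ be a linear right inverse of $du(0)$. The linear map $\ell(y,s)=By+sd$ from $\mathbb R^r\times\mathbb R$ to $U$ is injective. Fix $\varepsilon>0$. For all small $t>0$ we have $\ell(y,s)\in O$ and

$$\|u(\ell(y,s))-y\|\le\varepsilon s/2\qquad(0\le s\le t,\ \|y\|\le\varepsilon s).\tag{10}$$

We claim that for each such $t$ there is $y$ with $\|y\|\le\varepsilon t$ and $h(\ell(y,t))=0$. This gives $\operatorname{dist}(td,h^{-1}(0))\le\varepsilon\|B\|t$, and hence the theorem.

Suppose that the claim fails. By continuity there are $\beta>0$ and $\delta\in(0,t)$ such that

$$\|h(\ell(y,t))\|>\beta\quad(\|y\|\le\varepsilon t),\qquad\|h(\ell(y,\delta))\|<\beta\quad(\|y\|\le\varepsilon\delta).\tag{11}$$

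Let $Q=\{(y,s):\delta<s<t,\ \|y\|<\varepsilon s\}$, $b=(0,\beta)$ and $\hat h=(u,\|h\|):O\to\mathbb R^{r+1}$. By (4), $\hat h$ is $r$-admissible and $\operatorname{rank}d\hat h\le r$ almost everywhere. Take a bounded open $O'\supset\overline Q$ with $\ell(\overline{O'})\subset O$. For small $a\in U$ define

$$\Psi_a(\xi)=\hat h(a+\ell\xi)\qquad(\xi\in O').$$

Consider the linear homotopy between $\Psi_0-b$ and the translation $(y,s)\mapsto(y,s-(\delta+t)/2)$. Where $\|y\|=\varepsilon s$, its first component is nonzero by (10). Where $s=t$ or $s=\delta$, its last component is respectively positive or negative by (11). Thus it has no zero on $\partial Q$, and $\deg(\Psi_0,Q,b)=1$. By uniform continuity, there is $\rho>0$ such that

$$\deg(\Psi_a,Q,b)=1\qquad(\|a\|<\rho).\tag{12}$$

By Fubini's theorem, for almost every such $a$ we have $d\Psi_a(\xi)=d\hat h(a+\ell\xi)\ell$ and $\det d\Psi_a(\xi)=0$ for almost all $\xi$. In case (b) of Definition 1 we use here the standard fact that a Sobolev map restricts to a Sobolev map, with the restricted derivative, on almost every translate of a subspace.

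In case (a), each $\Psi_a$ is clearly $r$-admissible. In case (b),

$$\int_{\|a\|<\rho}\Big(\lambda^r\int_{\{\|d\Psi_a\|>\|\ell\|\lambda\}}\|d\Psi_a\|\,d\xi\Big)da\ \le\ \|\ell\|\,|O'|\ \lambda^r\int_{\{\|d\hat h\|>\lambda\}}\|d\hat h\|.$$

The right hand side tends to $0$ along a sequence $\lambda\to\infty$. By Fatou's lemma, $\Psi_a$ satisfies (3) for almost every $a$.

In both cases Lemma 1, with $k=r+1$, applies to some $\Psi_a$ and contradicts (12). □

We return to (P). Given a reduction $(\Xi,C)$, let $G(x)=\Xi(-g(x))$. This map is semidifferentiable at $\bar x$, with $G'=-d\Xi(\bar v)g'$, and $L=\{y:G'(y)\in C\}$. Following [3], let $\Phi$ be the smallest face of $C$ which contains $G'(L)$. Let $\pi$ be the orthogonal projection onto $\Phi^\perp$. Our second qualification is:

**(R)** For some reduction, $h=\pi\circ G$ satisfies the assumptions of Theorem 3.

If $g$ is $r$-admissible near $\bar x$, then so is $h$. Let $T_F$ be the Bouligand tangent cone to $F$ at $\bar x$, and put

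$$H=\bigcup_{z\in M}\partial\langle z,g'\rangle(0).$$

When $g$ is differentiable at $\bar x$, we have $H=dg(\bar x)^*M$, which is closed if $K$ is polyhedral.

**Theorem 4.** *Assume (A) and (R). Then:*

*i) $T_F=L$.*

*ii) If $H$ is closed and $\bar x$ is a local solution of (P), then (1)–(2) hold with $z_0=e$ and suitable $z_1,\dots,z_p$.*

*Proof.* i) For $z\in M$, the function $\langle z,g\rangle$ attains its maximum over $F$ at $\bar x$. Hence $T_F\subset L$.

For the converse, note that $d\Xi(\bar v)K\subset C$, because $K\subset M^*$. Therefore (A) gives

$$G'(y_1+y_2)-G'(y_1)-G'(y_2)\in C\qquad\forall\,y_1,y_2\in U.\tag{13}$$

Choose $d_1,\dots,d_n\in L$ such that the vectors $G'(d_j)$ form a basis of $\operatorname{span}G'(L)$. Put $\hat d=\sum d_j$ and $\hat w=\sum G'(d_j)$. Then $\hat w$ lies in the relative interior of the convex cone generated by $G'(L)$, and so $\hat w\in\operatorname{ri}\Phi$ [22, Theorems 18.1 and 18.2].

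Take $y\in L$ and $\theta>0$, and let $d=y+\theta\hat d\in L$. By (13), $G'(d)=\theta\hat w+w$ with $w\in C$. Since $G'(d)$ belongs to the face $\Phi$, so does $w$. Consequently $G'(d)\in\operatorname{ri}\Phi$.

In particular $\pi G'(d)=0$, so that $h(\bar x+td)=o(t)$. As $\omega$ is Lipschitz, $du(\bar x)d=0$. Theorem 3 provides points $x(t)=\bar x+td+o(t)$ with $G(x(t))\in\operatorname{span}\Phi$. Since $G(x(t))/t\to G'(d)\in\operatorname{ri}\Phi$, we have $G(x(t))\in\Phi\subset C$ for small $t$, and so $x(t)\in F$. Thus $d\in T_F$. Letting $\theta\downarrow0$, we conclude that $y\in T_F$.

ii) This step is standard. By Proposition 1(i), $\varphi\ge0$ on $T_F=L$. Hence there is $a\in\partial\varphi(0)$ with $-a$ in the negative polar of $L$ [22, Theorem 27.4]. The set $H$ is a convex cone whose negative polar is $L$. Since it is closed, $-a\in H$. So there is $z\in M$ with $\langle z,g'\rangle\ge-\langle a,\cdot\rangle\ge-\varphi$, and Proposition 1(ii) applies. □

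The condition CRSC of [3, Definition 3.2] requires, for a smooth $g$ and a smooth reduction, that $H$ be closed and that $dh(x)$ have constant rank near $\bar x$. It is therefore a particular case of the hypotheses of Theorem 4.

Closedness of $H$ cannot be omitted. If $g$ is linear and $\bar x=0$, then (R) holds with $\Xi=I$. For any $a\in\overline H\setminus H$, the origin minimizes $-\langle a,\cdot\rangle$ on $F$ and has no multipliers.

## 5. Examples

In all the examples $\bar x=0$ and $g(0)=0$, and we use the reduction $\Xi=I$, $C=K$.

**Example 1.** Let $x=(s,y)\in\mathbb R^2$, $K=\mathbb R^3_+$ and $g(x)=(y-s^2,\,-y-s^2,\,s^4-y^2)$. Then $F=\{|y|=s^2\}$. For small $s$, the distance from $(s,0)$ to $F$ is at least $s^2/2$, while $\operatorname{dist}(g(s,0),-K)=s^4$. Thus metric subregularity fails.

Define $\zeta=(0,1,0)$ where $y<-s^2$, and $\zeta=(1,0,0)$ at the other infeasible points. This map is continuous off $F$, satisfies $\langle\zeta,g\rangle\ge-2s^2$, and has modulus $1$. So (Q) is strictly weaker than metric subregularity, even for polynomial constraints.

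**Example 2.** Let $U=\mathbb R^3$, $K=\mathbb R^3_+$ and $g(x)=(x_1,x_2,-x_1-x_2)+o(\|x\|)$. Assume only that $g$ is continuous and $\min_jg_j\le0$ near $0$. The abnormal multipliers are the positive multiples of $(1,1,1)$, so the Fritz John rule is uninformative. Every $\zeta_0(x)$ has a zero coordinate, so that $g$ is quasinormal and Theorem 2 applies. Here $g$ may be nondifferentiable at every $x\neq0$.

**Example 3.** For $x=(s,y)\in\mathbb R^2$ put

$$u=\operatorname{sign}(y)\max\{|y|-s^2,0\},\qquad v=\max\{s^2-|y|,0\}^2.$$

Let $K=\mathbb R^3_+$ and $g=(\max\{u,2u\},-u,v)$. This map is locally Lipschitz and is not differentiable at $0$. We have $g'(s,y)=(\max\{y,2y\},-y,0)$, $L=\mathbb R\times\{0\}$, $H=\{0\}\times\mathbb R$, $\Phi=\{0\}$ and $h=-g$.

Off the parabolas $|y|=s^2$, either $u$ or $v$ vanishes locally. So (R) holds with $r=1$ and $\omega(w)=w_2$, and Theorem 4 applies. However, $v$ is not a function of $u$. Metric subregularity fails as in Example 1, and quasinormality fails because $\zeta_0(s,0)=(0,0,1)$ is abnormal.

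**Example 4.** The hypotheses of Theorem 4 do not imply (Q); the phenomenon is the one studied in [5]. Let $K^*\subset\mathbb R^4$ be the convex cone generated by the compact arc $\{(\theta\cos\theta,\theta\sin\theta,\theta,1):0\le\theta\le2\pi\}$, and let $g(x)=(x,0)$ for $x\in\mathbb R^3$. Then (R) holds, and $H$ is the Lorentz cone, which is closed.

For $0<\theta<2\pi$, the vector $a=(\cos\theta,\sin\theta,1)$ spans an extreme ray of $H$. Hence, with $z_0=1$, every multiplier for $f=-\langle a,\cdot\rangle$ has last coordinate at least $1/\theta$. Since $\Lambda=\sqrt2$ for all $\theta$, the bound in Theorem 1(i) rules out (Q).

Finally, we show that (3) is sharp. We use the main theorem of Faraco, Mora-Corral and Oliva [11]. For $k\ge2$ it gives a continuous map $\psi:[0,1]^k\to\mathbb R^k$ of class $W^{1,1}$, equal to the identity on the boundary, such that $\operatorname{rank}d\psi<k$ almost everywhere and $\sup_{\lambda>0}\lambda^k|\{\|d\psi\|>\lambda\}|<\infty$.

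**Proposition 3.** *For every $r\ge1$, Theorem 4(ii) becomes false if (3) is replaced by*

$$\sup_{\lambda>0}\ \lambda^r\int_{\{\|dh\|>\lambda\}}\|dh\|<\infty.\tag{14}$$

*It fails even with a linear real-valued objective and real-valued inequality constraints which are continuous, differentiable at $\bar x$, and of class $W^{1,q}$ near $\bar x$ for all $1\le q<r+1$.*

*Proof.* Let $k=r+1$. Subdividing dyadic shells, write $[-1,1]^k\setminus\{0\}$ as a locally finite union of closed cubes $Q_j$ with disjoint interiors and $\operatorname{diam}Q_j\le\operatorname{dist}(0,Q_j)^2$. On $Q_j=a_j+t_j[0,1]^k$ put $\Psi(x)=a_j+t_j\psi((x-a_j)/t_j)$. Elsewhere put $\Psi(x)=x$.

Then $\Psi$ is continuous and $\Psi(x)=x+O(\|x\|^2)$. The map $\Psi-I$ is a sum of elements of $W^{1,1}_0(\operatorname{int}Q_j)$ with summable norms, so that $\Psi\in W^{1,1}_{\rm loc}$. On $[-1,1]^k$, scaling shows that $\operatorname{rank}d\Psi\le r$ almost everywhere and that $\lambda^k|\{\|d\Psi\|>\lambda\}|$ is bounded.

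Let $\gamma=(\Psi_1,\dots,\Psi_r,\Psi_k^2)$, $g=(\gamma,-\gamma)$, $K=\mathbb R_+^{2k}$, $K_0=\mathbb R_+$ and $f(x)=x_k$. Then $d\gamma(0)y=(y_1,\dots,y_r,0)$. Hence $H$ is closed, $\Phi=\{0\}$ and $h=-g$. Assumptions (ii) and (iii) of Theorem 3 hold on the unit ball. There $\lambda^k|\{\|dh\|>\lambda\}|$ is bounded, which gives (14) and the asserted Sobolev regularity.

The origin is an isolated feasible point, and so it is a local solution. For $y=(0,\dots,0,-1)$, the expression in (1) equals $-1$ whatever the multipliers are. Thus (1) fails. □

## 6. Final remarks

In Theorems 2 and 4 the vector $z_0$ can be prescribed in advance, anywhere in $\operatorname{int}(K_0)\cap K_0^*$. As in [14, Proposition 8], the maps $Z^i(v)=\langle z_i,v\rangle z_0$ turn both theorems into rules whose multipliers are linear transformations.

We do not know whether (R) implies (Q) when $K$ is polyhedral and $g$ is differentiable at $\bar x$. Our arguments also rely on finite dimension, and on the cone-convexity of the semiderivatives in (A). Extensions beyond these two assumptions remain to be studied.
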